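# Lightweight classifiers with optimally adaptive frequentist bounds under arbitrary feature distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist bounds on class probabilities require a smoothness assumption, which in practice must be chosen cautiously. We determine how far the data can tighten such bounds when the truth is smoother than assumed and the feature distribution is arbitrary. For regular feature densities, bounds that are valid at smoothness $s$ are known to adapt up to smoothness $2s$. We prove that this law extends to all feature distributions in dimension $d$ if and only if $d\le 4s$. In higher dimensions two further terms enter the optimal width. We identify both and obtain the exact range of adaptation, which shrinks to the single point $s$ as $d$ grows. For a true Lipschitz constant $M$, an assumed constant $L\ge M$ and $d\ge4$, the optimal width is
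$$(M^d/n)^{1/(d+2)}+L^{d/(d+2)}M^{2/(d+2)}n^{-1/d},$$
up to a factor $n^{o(1)}$ in the second term. The optimal bounds hold in finite samples and are computed in $\mathcal O(n\log n)$ operations.

## 1 INTRODUCTION

A classifier that supports high-stakes decisions should report how far its class probabilities may be from the true ones. Murali et al. (2026) show that such a report can be cheap. Given a Lipschitz constant $L$, they attach frequentist intervals to a Nadaraya-Watson classifier, without any condition on the feature distribution. For evenly spread features and a tuned bandwidth, the width is $(L^d/n)^{1/(d+2)}$ up to a logarithm. A safe overestimate of $L$ is therefore paid for in full, and they name learning the constant from data as a main open problem.

Two negative results delimit this problem. Without any regularity assumption, valid intervals need not shrink at all (Barber, 2020). With one, intervals that must cover at every single point cannot profit from a smoother truth (Low, 1997). Both results leave room for a third approach: assume a cautious bound, require coverage at a randomly drawn test point, and let the data decide how much of the caution was needed.

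The theory of adaptive confidence sets treats this question for regular feature distributions. There, the optimal width is the larger of an estimation rate and a testing rate, and smoothness up to twice the assumed one can be exploited fully (Robins and van der Vaart, 2006; Cai and Low, 2006). For binary labels, Mukherjee and Sen (2018) proved this for smooth feature densities, and Aronow and Lopatto (2026) for densities bounded above and below. These conditions exclude tight clusters and near-duplicate records. They are not needed for point estimation (Györfi et al., 2002), so one might expect them to be unnecessary for inference too. We show that this is false, and we find the correct rate.

**Contributions.** We determine the optimal width of adaptive frequentist bounds under arbitrary feature distributions. Our results are:

- A finite-sample bound on the error of any classifier, valid for every feature distribution and computable in $\mathcal O(n\log n)$ operations (Theorem 1).
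- A matching lower bound for all methods (Theorem 2). The rate has four terms. Three are sharp up to constants, and the fourth up to $n^{o(1)}$.
- The price of overestimating a Lipschitz constant (Corollary 1), and the exact range of adaptation for every $s$ and $d$, with transitions at $d=4s$ and $d=7s$ (Corollary 2).
- A refinement that stays valid for all feature distributions and recovers the classical width when the density is bounded above (Proposition 1).

## 2 PROBLEM SETTING

We fix a class and let $Z\in\{0,1\}$ indicate membership in it. The target is $p(y)=\mathbb P(Z=1\mid Y=y)$. Several classes are handled by a union bound.

**Data.** We place no restriction on the law of the features.

**Assumption 1.** The pairs $(Y_i,Z_i)$, $i\le n$, are independent copies of $(Y,Z)$, and $n\ge4$. The law $\mu$ of $Y$ is an unknown, arbitrary probability measure on $[0,1]^d$.

**Assumed regularity.** Let $\Sigma(s,L)$ be the set of functions $[0,1]^d\to[0,1]$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. The case $s=1$ is Lipschitz continuity.

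**Assumption 2.** We have $p\in\Sigma(s,L)$ for known $s>0$ and $1\le L\le n^{s/d}$.

**Coverage.** Fix $\delta\in(0,1/2)$. A possibly randomized interval $I(y)$, computed from the data, is *honest* if, for a fresh $Y\sim\mu$,
$$\mathbb P\big(p(Y)\in I(Y)\big)\ge1-\delta\qquad\text{for all }\mu\text{ and all }p\in\Sigma(s,L).\tag{1}$$
Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. A radius $\hat\epsilon$ around an estimate $q$ is *honest* if $\mathbb P(\|q-p\|_\mu\le\hat\epsilon)\ge1-\delta$ for the same $\mu$ and $p$.

On the latter event, the intervals $q(y)\pm\hat\epsilon/\sqrt\alpha$ cover $p(y)$ outside a set of $\mu$-measure $\alpha$. Hence they satisfy (1) with $\delta+\alpha$ in place of $\delta$. We prove upper bounds for radii and lower bounds for intervals, so our rate applies to both. Intervals are always intersected with $[0,1]$.

**Actual regularity.** The next assumption is used only to evaluate widths. The user chooses an integer $m\ge s$ and knows neither $r$ nor $M$.

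**Assumption 3.** We also have $p\in\Sigma(r,M)$, with $s\le r\le m$ and $1\le M\le L$. Either $d\ge4r$, or $L$ does not depend on $n$.

The optimal width is
$$\mathcal W_n=\inf_{I\text{ honest}}\ \sup_{\mu}\ \sup_{p\in\Sigma(s,L)\cap\Sigma(r,M)}\mathbb E\,|I(Y)|.$$
We express it through four rates:
$$\begin{aligned}
\rho_1&=\Big(\frac{M^{d/r}}{n}\Big)^{\frac r{2r+d}}, &
\rho_2&=\Big(\frac{L^{d/s}}{n^2}\Big)^{\frac s{4s+d}},\\
\rho_3&=\Big(\frac{L^{d/s}}{n}\cdot n^{-1/2}\Big)^{\frac s{2s+d}}, &
\rho_4&=\Big(\frac{L^{d/s}}{n}\cdot M^2n^{-2r/d}\Big)^{\frac s{2s+d}}.
\end{aligned}$$
The first two are the classical estimation and testing rates.

Constants in $\lesssim$ and $\asymp$ may depend on $d,s,r,m,\delta$, and on $L$ in the second case of Assumption 3. In statements that do not use Assumption 3 they depend only on $d,s,m,\delta$, unless noted otherwise.

## 3 CLASSIFIER

We define a point estimate in Section 3.1 and bound its error in Section 3.2. Section 3.3 treats bounded densities, and Section 3.4 gives the computational cost. Proofs not given here are in the appendix.

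Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, and let $D=\dim\mathcal P$. For a cube $Q$, the vector $\psi_Q(y)\in\mathbb R^D$ lists the monomials in the coordinates that rescale $Q$ to the unit cube. It is zero for $y\notin Q$.

### 3.1 Point estimate

To compute $q_j(y)$, append the pair $(y,0)$ to the first quarter of the sample. Fit a polynomial from $\mathcal P$ by least squares in the cube of $\mathcal Q_j$ that contains $y$, and clip its value at $y$ to $[0,1]$. Among the levels with $2^{jd}\le(L^2n)^{d/(2s+d)}$, let $q$ be the $q_j$ with the least squared loss on the second quarter.

**Lemma 1.** *Under Assumptions 1–3, $\mathbb E\|q-p\|_\mu^2\lesssim\rho_1^2$.*

This step is standard. The difficulty is to certify that the error is small.

### 3.2 Bounds on the estimate

In this section, $q:[0,1]^d\to[0,1]$ is **any** function computed from the first half of the sample, for example a Nadaraya-Watson classifier or a neural network. We condition on $q$ and put $f=p-q$.

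From the second half we take two disjoint subsamples whose sizes are independent Poisson variables with mean $n/8$. If the data run out, which has probability $e^{-\Omega(n)}$, we return $\hat\epsilon=1$. We may therefore analyse two independent Poisson samples.

Put $w_j=L2^{-js}$, and let $J$ be the first level with $w_J\le\max(\rho_2,\rho_3)$. Then $J=\mathcal O(\log n)$ and
$$w_J\asymp\rho_2+\rho_3,\qquad \frac{2^{Jd/2}}n+\frac{2^{Jd}}{n^{3/2}}\lesssim w_J^2.\tag{2}$$

#### 3.2.1 A residual matrix

Consider a subsample with features $Y_1,\dots,Y_{n'}$. We identify a function with its vector of values at these points. Initially every point is *active* and has credit zero. For $j=J,J-1,\dots,0$ and each $Q\in\mathcal Q_j$, we do the following.

1. Let $R_Q$ be the orthogonal projection onto the vectors that are supported on the active points of $Q$ and are orthogonal to $\mathcal P$.
2. Add $(R_Q)_{ii}$ to the credit of point $i$. Deactivate every point whose credit exceeds $1/2$.

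Thus a point moves up the dyadic tree until enough neighbours have been found to check its label. Define
$$G_j=\sum_{Q\in\mathcal Q_j}R_Q,\qquad G_{<k}=\sum_{j<k}G_j,\qquad G=G_{<J}+G_J,$$
and let $G^\circ$ be $G$ with its diagonal set to zero.

**Lemma 2.** *For every arrangement of the features:*

*(a) At most $2D$ points of a cube remain active after it has been processed.*

*(b) All $G_{ii}$ are at most $3/2$, and all but $2D$ of them exceed $1/2$.*

*(c) $\|G\|_{\rm op}\lesssim1$ and $\|G^\circ\|_F\lesssim2^{Jd/2}$.*

*(d) Under Assumption 2, $p^\top G_Jp\lesssim n'w_J^2$. For $j<J$ and $Q\in\mathcal Q_j$,*
$$\|R_Qp\|\lesssim\min(1,w_j),\qquad p^\top G_jp\lesssim\min(2^{jd},n')\min(1,w_j)^2.$$
*Under Assumption 3, the same bounds hold with $M2^{-jr}$ in place of $w_j$.*

#### 3.2.2 Sampling error

On the first subsample, put $e_i=Z_i-q(Y_i)$ and
$$T=\frac1n\big(2q^\top Gq-e^\top G^\circ e\big),\qquad \tau^2=\frac1n\,\mathbb E\,p^\top G_{<J}\,p.$$
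The statistic $T$ is observable. The unknown number $\tau$ measures the roughness of $p$ between neighbouring sample points.

**Lemma 3.** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$,*
$$\|f\|_\mu^2\lesssim T_++w_J^2+\tau^2.$$
*Moreover, $\mathbb E|T|\lesssim\|f\|_\mu^2+w_J^2+\tau^2$.*

#### 3.2.3 Bias

It remains to bound the bias term $\tau^2$. Lemma 2(d) gives the worst-case bound
$$\tau^2\lesssim\bar\tau^2:=\frac1n\sum_{j<J}\min(2^{jd},n)\,w_j^2.\tag{3}$$
In high dimensions $\bar\tau\asymp Ln^{-s/d}$, which is too large. To improve on it, we must inspect $p$ at scales below the typical spacing of the data.

For $1\le k\le J$, let $\Psi_k$ be the matrix whose $i$th row is $(\psi_Q(Y_i))_{Q\in\mathcal Q_k}$ if point $i$ is still active after level $k$, and zero otherwise. Put
$$V_k=\Psi_k^\top G_{<k}Z,\qquad \nu_k=\mathbb EV_k.$$

**Lemma 4.** *Under Assumptions 1 and 2, for every $0\le l\le J$,*
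$$\tau^2\lesssim w_l^2+\frac1n\sum_{k=1}^lw_k2^{kd/2}\|\nu_k\|.$$

Let $V_k'$ be the same vector computed from the second subsample. Then $U_k=\langle V_k,V_k'\rangle$ is unbiased for $\|\nu_k\|^2$. Only cubes hit by both subsamples contribute to it. Define
$$\hat u_k=\sqrt{(U_k)_+}+(1+J-k)\,n^{1/4}.$$

**Lemma 5.** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$, we have $\|\nu_k\|\lesssim\hat u_k$ for all $k$. Moreover, $\mathbb E\hat u_k\lesssim\sqrt n\,\tau+(1+J-k)n^{1/4}$.*

#### 3.2.4 Combined bounds

With a sufficiently large constant $C_0=C_0(d,s,m,\delta)$, set
$$\hat\tau^2=\min\Big\{\bar\tau^2,\ \min_{0\le l\le J}\Big(w_l^2+\frac1n\sum_{k=1}^lw_k2^{kd/2}\hat u_k\Big)\Big\},\qquad
\hat\epsilon^2=C_0\big(T_++w_J^2+\hat\tau^2\big).$$

**Theorem 1.** *Under Assumptions 1 and 2, the radius $\hat\epsilon$ is honest for every choice of $q$. Under Assumption 3,*
$$\mathbb E\hat\epsilon^2\lesssim\mathbb E\|q-p\|_\mu^2+\rho_2^2+\rho_3^2+\rho_4^2.$$

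*Proof.* By (3) and Lemmas 4 and 5, $\tau\lesssim\hat\tau$ with probability at least $1-\delta/2$. Together with Lemma 3, this proves honesty. It also gives $\tau^2\lesssim\mathbb E\hat\tau^2$, so it suffices to bound $\mathbb E\hat\tau^2$.

If $d\le2s$, then $L$ is fixed, and $\bar\tau^2\lesssim(\log n)/n\lesssim\rho_2^2$.

If $d>2s$, then $w_k2^{kd/2}$ grows geometrically in $k$. Lemma 5 gives, for every $l$,
$$\mathbb E\hat\tau^2\lesssim w_l^2+w_l2^{ld/2}\,\tau n^{-1/2}+w_J2^{Jd/2}n^{-3/4}.$$
The last term is $\mathcal O(w_J^2)$ by (2). The middle term is at most $w_l^2$ whenever
$$w_l\ge\omega:=(L^{d/s}\tau^2/n)^{s/(2s+d)}.$$
Taking the largest such $l\le J$ gives $\mathbb E\hat\tau^2\lesssim w_J^2+\omega^2$. If there is no such $l$, then $\hat\tau\le w_0<\omega$.

Finally, Lemma 2(d) gives $\tau^2\lesssim n^{-1}\sum_{j<J}\min(2^{jd},n)M^24^{-jr}$. For $d>2r$ this is $\mathcal O(M^2n^{-2r/d})$, so $\omega\lesssim\rho_4$. For $d\le2r$, the radius $L$ is fixed and $\tau^2\lesssim(\log n)/n$, so $\omega\lesssim\rho_3$. ∎

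### 3.3 Narrower bounds for bounded densities

The terms $\rho_3$ and $\rho_4$ are caused by concentrated features. The data can certify that such concentration is absent.

**Proposition 1.** *Fix $\Gamma\ge1$, and let constants depend on it. There is an honest interval around the estimate of Section 3.1 such that, under Assumptions 1–3,*

- *$\mathbb E|I(Y)|\lesssim\rho_1+\rho_2+\rho_3+\rho_4$ for every $\mu$;*
- *$\mathbb E|I(Y)|\lesssim\rho_1+\rho_2$ whenever $\mu$ has a density bounded by $\Gamma$.*

The density need not be smooth or bounded below, and coverage does not depend on $\Gamma$ being correct.

### 3.4 Computational cost

We sort the points once along the dyadic tree and visit only non-empty cubes. On the active points of $Q$, the matrix $R_Q$ is the identity minus a projection of rank at most $D$. Its diagonal and its action on a vector therefore take linear time to compute. The vectors $V_k$ have $\mathcal O(n)$ non-zero entries.

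Each level costs $\mathcal O(n)$ arithmetic operations, so the bounds cost $\mathcal O(n\log n)$ in total. Fitting $q$ costs the same. A query needs one cube lookup and one $D\times D$ least-squares problem, hence $\mathcal O(\log n)$ operations.

## 4 OPTIMALITY

No method improves on these widths by a power of $n$, whatever its computational cost and even if it is tuned to $r$ and $M$.

**Theorem 2.** *Under Assumptions 1–3, for every $\zeta>0$ and all sufficiently large $n$,*
$$\rho_1+\rho_2+\rho_3+n^{-\zeta}\rho_4\ \lesssim\ \mathcal W_n\ \lesssim\ \rho_1+\rho_2+\rho_3+\rho_4.$$
*The same bounds hold for the optimal expected honest radius.*

The upper bound follows from Lemma 1 and Theorem 1. The lower bound is proved in Appendix D.

The two additional terms have a common source. A rapid oscillation of $p$ shows itself only through agreement between the labels of unusually close points. Small clusters at unknown places produce many other close pairs. The label noise of these pairs hides the evidence, which gives $\rho_3$. The genuine variation of a smooth $p$ between clusters can also imitate the evidence, which gives $\rho_4$.

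**Corollary 1 (unknown Lipschitz constant).** *Let $s=r=1$, $d\ge4$ and $1\le M\le L\le n^{1/d}$. Up to constants, and a factor $n^{o(1)}$ in the second term,*
$$\mathcal W_n=(M^d/n)^{1/(d+2)}+L^{d/(d+2)}M^{2/(d+2)}n^{-1/d}.$$

*Proof.* Here $Ln^{-1/d}\ge Mn^{-1/d}\ge n^{-1/4}$, which implies $\rho_2\le\rho_3\le\rho_4$. ∎

The first term is the width available to a user who knows $M$. The second is the non-adaptive width $(L^d/n)^{1/(d+2)}$ with the noise level reduced from a constant to $Mn^{-1/d}$. For $M=1$, an overestimate up to $L=n^{2/d^2}$ costs only a constant factor, and the exponent $2/d^2$ cannot be increased.

**Corollary 2 (unknown smoothness).** *Let $M=L$ be fixed. Then $\mathcal W_n\asymp n^{-r/(2r+d)}$ if and only if $r\le r^*$, where*
$$r^*=\begin{cases}
2s,&d\le4s,\\[2pt]
\dfrac{3sd}{2(d-s)},&4s<d\le7s,\\[8pt]
\dfrac{2sd}{d-2s+\sqrt{(d-6s)(d+2s)}},&d>7s.
\end{cases}$$

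*Proof.* By Theorem 2, the rate is attained exactly when $\rho_2,\rho_3,\rho_4\lesssim\rho_1$. These conditions read, respectively,
$$r\le2s,\qquad 2r(d-s)\le3sd,\qquad (2r+d)^2/r\ge d(2s+d)/s.$$
Also, $\rho_3\lesssim\rho_2$ if and only if $d\le4s$, and $\rho_4\lesssim\rho_3$ if and only if $r\ge d/4$. For $d\le4s$, only the first condition matters.

For $d>4s$, the second condition decides when $r\ge d/4$, and the third when $r\le d/4$. Each becomes stricter as $r$ increases in its range. At $r=d/4$, both are equivalent to $d\le7s$. Solving the second for $d\le7s$ and the third for $d>7s$ gives $r^*$. ∎

**Table 1:** Largest smoothness that can be fully exploited under a Lipschitz assumption. *The factor of two is lost from dimension five onwards.*

| Dimension $d$ | $\le4$ | 5 | 7 | 10 | 100 |
|---|---|---|---|---|---|
| Bounded density | 2 | 2 | 2 | 2 | 2 |
| Arbitrary distribution | 2 | 1.875 | 1.75 | 1.340 | 1.021 |

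## 5 RELATED WORK

**Frequentist bounds for classifiers.** The intervals of Murali et al. (2026) cover at each fixed query, which is stronger than (1) and prevents adaptation. Criterion (1) is the one studied by Barber (2020). Lee and Barber (2021) use repeated feature values to obtain shrinking intervals for discrete features. Our statistics $U_k$ use near-repetitions in a similar way.

**Adaptive confidence sets.** Estimating the error of a preliminary estimate on fresh data follows Robins and van der Vaart (2006). The rate $\rho_2$ is Ingster's testing rate (Ingster and Suslina, 2003). Bull and Nickl (2013) develop the $L^2$ theory further, and Cai et al. (2014) treat bands that cover at most points. The closest work is that of Mukherjee and Sen (2018) and Aronow and Lopatto (2026). Their density assumptions exclude the distributions responsible for $\rho_3$ and $\rho_4$.

**Distribution testing.** The term $\rho_3$ is the regression counterpart of the $N^{2/3}$ sample complexity of comparing two distributions on $N$ points (Batu et al., 2013; Chan et al., 2014). Our lower bound for it uses their heavy and light elements, in the form given by Diakonikolas and Kane (2016).

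The term $\rho_4$ is related to tolerant testing (Canonne et al., 2022). Its proof uses the duality between moment matching and polynomial approximation (Lepski et al., 1999; Wu and Yang, 2016). The discrete constructions do not transfer directly, because smoothness couples the values at nearby sites. We therefore match the moments of whole spatial configurations.

**Local residuals.** Residuals of local polynomial fits are a classical tool in variance estimation (Gasser et al., 1986; Spokoiny, 2002). The credit rule of Section 3.2.1 makes them usable for every arrangement of the features. The leave-one-out argument for Lemma 1 follows the approach of Forster and Warmuth (2002).

## 6 CONCLUSIONS

Data can offset part of a cautious smoothness assumption, and Theorem 2 determines how much. For $d\le4s$ and a fixed constant $L$, the classical theory holds without any condition on the features. For $d>4s$ it fails, although the rate of point estimation is unchanged. In both regimes the optimal bounds take nearly linear time.

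**Future work.** Our bounds on the term $\rho_4$ differ by a factor $n^{o(1)}$. The case of growing $L$ with $d<4r$ is not settled here. The constants are unoptimized and grow exponentially with $d$, and we report no experiments. Practical constants and adaptation to intrinsic dimension are natural next steps.

---

# Appendix

## A BOUNDS ON THE SAMPLING ERROR

### A.1 Proof of Lemma 1

Add a fresh pair to the first quarter of the sample. On these points, let $\Pi$ be the projection onto the functions that belong to $\mathcal P$ on each cube of $\mathcal Q_j$. If point $i$ is treated as the query, its unclipped prediction is $(\Pi Z)_i-\Pi_{ii}Z_i$. The vector of errors is
$$(\Pi p-p)+\Pi(Z-p)-(\Pi_{ii}Z_i)_i.$$
By Taylor's theorem, the first part has squared norm $\mathcal O(nM^24^{-jr})$. Each of the others has expected squared norm at most $\mathbb E\operatorname{tr}\Pi\le D2^{jd}$. Exchangeability gives
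$$\mathbb E\|q_j-p\|_\mu^2\lesssim M^24^{-jr}+2^{jd}/n.$$
This is $\mathcal O(\rho_1^2)$ at an admissible level with $2^{jd}\asymp(M^2n)^{d/(2r+d)}$.

Hold-out selection among $N$ bounded estimates has expected squared error at most twice the best one plus $\mathcal O((1+\log N)/n)$ (Györfi et al., 2002, Theorem 7.1). Here $N=\mathcal O(\log n)$, so the extra term is $\mathcal O(\rho_1^2)$. ∎

### A.2 Proof of Lemma 2

Let $A_Q$ be the set of active points when $Q$ is processed. The rank of $R_Q$ is at least $|A_Q|-D$, so
$$\sum_{i\in A_Q}\big(1-(R_Q)_{ii}\big)\le D.\tag{4}$$
A point that stays active contributes at least $1/2$ to this sum, which proves (a). Consequently, $|A_Q|\le K_0:=2^{d+1}D$ at every level $j<J$.

The final credit of point $i$ is $G_{ii}$, and each increment is at most one. Together with (a) at level zero, this proves (b).

A positive semidefinite matrix supported on $K_0$ coordinates is dominated by $K_0$ times its diagonal. Hence $\|G_{<J}\|_{\rm op}\le3K_0/2$. Since $G_J$ is a projection, $\|G\|_{\rm op}\le1+3K_0/2$.

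The off-diagonal part of $R_Q$ has squared Frobenius norm $\sum_i(R_Q)_{ii}(1-(R_Q)_{ii})$, which is at most $D$ by (4). Cubes of one level have disjoint supports. Thus $\|G^\circ\|_F\le\sum_{j\le J}(D2^{jd})^{1/2}$, which proves (c).

The projection $R_Q$ annihilates the Taylor polynomial of $p$ on $Q$, and $|p|\le1$. Therefore $\|R_Qp\|^2\lesssim|A_Q|\min(1,w_j)^2$. At most $\min(2^{jd},n')$ cubes of level $j$ are non-empty, and (d) follows. The same argument applies to $(r,M)$. ∎

### A.3 Proof of Lemma 3

Put $\xi=Z-p$ and
$$\Delta=e^\top G^\circ e-f^\top G^\circ f=2f^\top G^\circ\xi+\xi^\top G^\circ\xi.$$
Given the features, the $\xi_i$ are independent, centred and bounded. Since $G^\circ$ has zero diagonal, Lemma 2 gives
$$\mathbb E\Delta^2\lesssim\mathbb E\|G^\circ f\|^2+\mathbb E\|G^\circ\|_F^2\lesssim n\|f\|_\mu^2+2^{Jd}.\tag{5}$$
By Lemma 2(b) and $f^\top Gf\le2p^\top Gp+2q^\top Gq$,
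$$\tfrac12\sum_if(Y_i)^2-D\le\sum_iG_{ii}f(Y_i)^2=f^\top Gf-f^\top G^\circ f\le2p^\top Gp+nT+\Delta.$$
The Poisson sum $\sum_if(Y_i)^2$ has mean $n\|f\|_\mu^2/8$, and its variance is at most its mean. Also, $\mathbb Ep^\top Gp\lesssim n(w_J^2+\tau^2)$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta/2$,
$$n\|f\|_\mu^2\lesssim nT_++n(w_J^2+\tau^2)+\sqrt n\|f\|_\mu+2^{Jd/2}.$$
Absorbing $\sqrt n\|f\|_\mu$ and using (2) proves the first claim.

For the second, we have
$$n|T|\le4p^\top Gp+4f^\top Gf+|f^\top G^\circ f|+|\Delta|.$$
Take expectations and apply Lemma 2, (5) and (2). ∎

## B BOUNDS ON THE BIAS

### B.1 Proof of Lemma 4

Let $p_k$ equal a Taylor polynomial of $p$ on each cube of $\mathcal Q_k$, so that $\|p-p_k\|_\infty\lesssim w_k$. By equivalence of norms on $\mathcal P$,
$$p_k-p_{k-1}=\sum_{Q\in\mathcal Q_k}\langle\theta_{k,Q},\psi_Q\rangle,\qquad\|\theta_k\|\lesssim w_k2^{kd/2}.$$
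The vector $\theta_k$ is deterministic.

Every $G_j$ annihilates $p_0$, and $G_j$ annihilates $p_k-p_{k-1}$ when $j\ge k$. The matrix $G_{<k}$ involves only points that are active after level $k$. Hence
$$G_{<J}\,p_l=\sum_{k=1}^lG_{<k}\Psi_k\theta_k.$$
Since $G_{<J}$ is positive semidefinite,
$$p^\top G_{<J}\,p\le(p-p_l)^\top G_{<J}(p-p_l)+2p^\top G_{<J}\,p_l.$$
By Lemma 2(c), the first term has expectation $\mathcal O(nw_l^2)$. The second has expectation $2\sum_{k\le l}\langle\theta_k,\nu_k\rangle$, because $\nu_k=\mathbb E\Psi_k^\top G_{<k}p$. The Cauchy-Schwarz inequality completes the proof. ∎

### B.2 Proof of Lemma 5

The matrix $\Psi_k$ splits into blocks, one per cube, each with at most $2D$ non-zero rows. Thus $\|\Psi_k\|_{\rm op}^2\le2D^2$, and
$$\|\nu_k\|^2\lesssim\mathbb E\|G_{<k}p\|^2\lesssim\mathbb Ep^\top G_{<k}p\le n\tau^2.\tag{6}$$

Next we show that $\|\operatorname{Cov}V_k\|_F\lesssim\sqrt n$. For a random vector $X$, the quantity $\|\operatorname{Cov}X\|_F^{1/2}$ is the Schatten 4-norm of the map $u\mapsto\langle u,X-\mathbb EX\rangle$ into $L^2$. It therefore satisfies the triangle inequality. Its fourth power is at most $\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|X\|^2$. Write
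$$V_k=X_*+\sum_{j<k}X_j,\qquad X_*=\Psi_k^\top G_{<k}(Z-p),\qquad X_j=\Psi_k^\top G_jp.$$
Conditioning on the features gives $\|\operatorname{Cov}X_*\|_{\rm op}\lesssim1$ and $\mathbb E\|X_*\|^2\lesssim n$.

For $X_j$, put $a_j=\min(1,w_j)$. We have
$$\langle u,X_j\rangle=\sum_{Q\in\mathcal Q_j}\langle\Psi_ku,R_Qp\rangle.$$
Each summand depends only on the points in its cube. The sample is Poisson, so the summands are independent. By Lemma 2(d), their squares sum to $\mathcal O(a_j^2\|u\|^2)$. Hence $\|\operatorname{Cov}X_j\|_{\rm op}\lesssim a_j^2$. The same lemma gives $\mathbb E\|X_j\|^2\lesssim a_j^2\min(2^{jd},n)$. It follows that
$$\|\operatorname{Cov}V_k\|_F^{1/2}\lesssim n^{1/4}+\sum_ja_j\min(2^{jd},n)^{1/4}\lesssim n^{1/4}.$$
In the last step we used $a_j\le1$ when $2^{jd}\le n$, and $a_j\le(n2^{-jd})^{s/d}$ otherwise.

For independent copies $X,X'$ with mean $\nu$ and covariance $\Omega$,
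$$\operatorname{Var}\langle X,X'\rangle=\|\Omega\|_F^2+2\nu^\top\Omega\nu\le\|\Omega\|_F^2+2\|\Omega\|_F\|\nu\|^2.\tag{7}$$
Thus $\operatorname{Var}U_k\lesssim n+\sqrt n\|\nu_k\|^2$. For $t\ge1$, Chebyshev's inequality shows that
$$\|\nu_k\|\lesssim\sqrt{(U_k)_+}+t\,n^{1/4}$$
with probability at least $1-t^{-2}$. Taking $t=2(1+J-k)/\sqrt\delta$ and summing the failure probabilities proves the first claim. The second follows from $\mathbb E|U_k|\lesssim\|\nu_k\|^2+\sqrt n$ and (6). ∎

## C BOUNDS FOR BOUNDED DENSITIES

We prove Proposition 1. Start with the interval from Theorem 1, at error level $\delta/2$. For large $n$ we sometimes construct a second interval around $q$, and then report the shorter one. It suffices to show that the second interval is constructed and misses $p(Y)$ with probability at most $\delta/2$, and to bound the resulting length.

**Construction.** Let $J'$ be the first level with $w_{J'}\le\rho_2$. Then $2^{J'd}\ge(L^2n)^{2d/(4s+d)}$, so $\mathcal Q_{J'}$ refines the partition used by $q$. For a constant $t$ chosen below, call the $N=2^{(J'+t)d}$ cubes of $\mathcal Q_{J'+t}$ *bins*. For each bin $Q$, put
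$$\pi_Q=\mu(Q),\qquad\phi_Q=\int_Qf\,d\mu,\qquad\hat\pi_Q=\frac8n\sum_{Y_i\in Q}1,\qquad\hat\phi_Q=\frac8n\sum_{Y_i\in Q}e_i.$$
With primes denoting the second subsample, $A=N\langle\hat\pi,\hat\pi'\rangle$ and $B=N\langle\hat\phi,\hat\phi'\rangle$ are unbiased for $\chi=N\|\pi\|^2\ge1$ and $\beta=N\|\phi\|^2$. If $A\le2\Gamma$, the second interval is $q(y)\pm C_1(\sqrt{B_+}+\rho_2)$.

Both $\hat\pi$ and $\hat\phi$ have diagonal covariance matrices with entries at most $8\pi_Q/n$. Put $\sigma=8\sqrt{N\chi}/n\asymp\rho_2^2\sqrt\chi$. By (7),
$$\operatorname{Var}A\le\sigma^2+2\sigma\chi,\qquad\operatorname{Var}B\le\sigma^2+2\sigma\beta.\tag{8}$$

**Coverage.** If $\chi>4\Gamma$, then (8) gives $\mathbb P(A\le2\Gamma)\lesssim\rho_2^2$, which is below $\delta/2$ for large $n$. Suppose now that $\chi\le4\Gamma$.

Call a bin *mixed* if $p_{J'}-q$ takes both signs on it, with $p_{J'}$ as in Appendix B.1. Within one cube of its partition, the unclipped estimate equals
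$$\psi^\top S^+v\,/\,(1+\psi^\top S^+\psi)$$
when $\psi=\psi_Q(y)$ lies in the range of the Gram matrix $S$, and zero otherwise. Here $v=\sum_iZ_i\psi_Q(Y_i)$, and $S^+$ is the pseudoinverse. So on each cube of $\mathcal Q_{J'}$, the sign of $p_{J'}-q$ is determined by the signs of boundedly many polynomials of bounded degree.

A mixed bin must meet the zero set of one of these polynomials that is not identically zero. In the unit cube, the $h$-neighbourhood of such a zero set has volume $\mathcal O(h)$, with a constant depending only on the degree and on $d$ (Wongkew, 1993). Hence at most $C(d,m)2^{-t}N$ bins are mixed. By Cauchy-Schwarz, their total mass is at most $(4\Gamma C(d,m)2^{-t})^{1/2}$. We choose $t$ to make this at most $\delta/6$.

On any other bin, $\int_Q|f|\,d\mu\le|\phi_Q|+\mathcal O(\rho_2\pi_Q)$. The integral of $|f|$ over all unmixed bins is therefore at most $\sqrt\beta+\mathcal O(\rho_2)$. By (8), $\sqrt\beta\lesssim\sqrt{B_+}+\rho_2$ with probability at least $1-\delta/6$. For large $C_1$, Markov's inequality bounds the remaining miscoverage by $\delta/6$.

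**Length.** If the density is at most $\Gamma$, then $\chi\le\Gamma$ and $\beta\le\Gamma\|f\|_\mu^2$. By (8), $\mathbb P(A>2\Gamma)\lesssim\rho_2^2$ and $\mathbb E\sqrt{B_+}\lesssim\|f\|_\mu+\rho_2$. Lemma 1 finishes the proof. ∎

## D LOWER BOUNDS

We prove the lower bound in Theorem 2. It is convenient to write $g=2p-1$ and to use labels $\pm1$.

### D.1 Reduction to two priors

Fix a smooth bump $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(0)=1$ and support in $(-1/2,1/2)^d$. Suppose that sites $x$ have radii $\varrho_x\le1$ with $\|x-x'\|_\infty\ge\max(\varrho_x,\varrho_{x'})$ for $x\ne x'$. We extend values at the sites to the function $\sum_xg(x)\varphi((\cdot-x)/\varrho_x)$. The supports are disjoint, so there is a constant $c_0\in(0,1)$ such that
$$\begin{aligned}
|g(x)|\le\min(1,c_0L\varrho_x^s)\ \text{ for all }x\ &\Longrightarrow\ p\in\Sigma(s,L),\\
|g(x)|\le\min(1,c_0M\varrho_x^r)\ \text{ for all }x\ &\Longrightarrow\ p\in\Sigma(s,L)\cap\Sigma(r,M).
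\end{aligned}\tag{9}$$

Let $S$ be a set of $N$ sites, and put $\lambda=4n/N$. A *configuration* consists of a measure $\Lambda$ on $S$ and a function $g$. It generates a Poisson sample with intensity $\Lambda$ and labels of mean $g$. Its feature distribution is $\mu=\Lambda/\Lambda(S)$, taken to be uniform on $S$ if $\Lambda=0$.

**Lemma 6.** *There is $\eta=\eta(\delta)\in(0,1)$ such that the following holds for large $n$. Let $0<a\le1/2$ and $\lambda a^2\le\eta$. Let $\Pi_0,\Pi_1$ be priors on configurations, each of which also selects a set $S'\subseteq S$ of sites with intensity exactly $\lambda$. Suppose that:*

1. *Under both priors, $\mathbb E\big[\lambda|S\setminus S'|+\Lambda(S\setminus S')\big]\le\eta n$.*
2. *Under $\Pi_1$, $p\in\Sigma(s,L)$. Given $\Lambda$, $S'$ and the values of $g$ on $S\setminus S'$, the values on $S'$ are independent and uniform on $\{-a,a\}$.*
3. *Under $\Pi_0$, $p\in\Sigma(s,L)\cap\Sigma(r,M)$.*
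4. *The two mixture laws of the Poisson sample are within $\eta$ in total variation.*

*Then $\mathcal W_n\ge(1/2-\delta)a$.*

*Proof.* Let $I$ be honest. Run it on $n$ points drawn at random, without replacement, from the Poisson sample. Evaluate it at an independent uniform site $Y^*\in S$, and call the result $I^*$. If the sample is too small, put $I^*=[0,1]$.

By condition 1, the expected total variation distance between $\mu$ and the uniform law is $\mathcal O(\eta)$. Also, $\Lambda(S)\ge2n$ with probability $1-\mathcal O(\eta)$. Under either prior, this experiment can therefore be coupled with the original one so that the two agree with probability $1-\mathcal O(\eta)$. In particular, under $\Pi_1$, the interval $I^*$ misses $p(Y^*)$ with probability at most $\delta+\mathcal O(\eta)$.

Under $\Pi_1$, condition on $\Lambda$, $S'$, $Y^*$ and the values of $g$ at all other sites. With probability $1-\mathcal O(\eta)$ we have $Y^*\in S'$, and only the sign at $Y^*$ remains undetermined. The two corresponding laws of the sample have Kullback-Leibler divergence
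$$\lambda a\log\frac{1+a}{1-a}\le3\eta.$$
Let $\delta_+$ and $\delta_-$ be their miscoverage probabilities. By Pinsker's inequality, under either law, $I^*$ contains both values $(1\pm a)/2$ with probability at least $1-\delta_+-\delta_--\mathcal O(\sqrt\eta)$. Averaging gives
$$\mathbb P(|I^*|\ge a)\ge1-2\delta-\mathcal O(\sqrt\eta).$$
Condition 4 transfers this bound to $\Pi_0$, and the coupling transfers it to $I(Y)$. A small enough $\eta$ completes the proof. ∎

### D.2 The terms $\rho_1$, $\rho_2$ and $\rho_3$

Let $S$ be a regular grid with spacing of order $h$, so that $N\asymp h^{-d}$. Below, $c$ is a sufficiently small constant. The smoothness requirements follow from (9).

For $\rho_1$, take $Mh^r=\rho_1$, $a=c\rho_1$, $S'=S$ and $\Pi_0=\Pi_1$. Then $\lambda a^2\asymp c^2$, and Lemma 6 applies.

For the other two terms, put $w=\max(\rho_2,\rho_3)$ and take $Lh^s=w$ and $a=cw$. Then
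$$w^2\asymp\max\big(\sqrt N/n,\ N/n^{3/2}\big),$$
and so $\lambda a^2\lesssim c^2$. Under $\Pi_0$, let $g=0$. Sites will be independent under both priors. Condition 4 therefore holds once the sum of the per-site $\chi^2$ divergences is small.

If $\lambda\ge1$, then $w^2\asymp\sqrt N/n$. Take $S'=S$. The divergence at one site is $\cosh(\lambda a^2)-1$, and the sum is $\mathcal O(N\lambda^2a^4)=\mathcal O(c^4)$.

If $\lambda<1$, then $w^2\asymp N/n^{3/2}$. Under both priors, make each site *heavy* with probability $\pi=\eta\lambda/8$. A heavy site has intensity one and $g=0$. The other sites form $S'$, and condition 1 holds.

For $j$ labels at a site of $S'$, the divergence from fair coin flips is $\sum_{i\ge1}\binom j{2i}a^{4i}$. This vanishes for $j\le1$ and is at most $2^ja^4$. The divergence at one site is thus at most
$$\sum_{j\ge2}\frac{(\lambda^j/j!)^2}{\pi e^{-1}/j!}\,2^ja^4\lesssim\lambda^3a^4.$$
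The sum over sites is $\mathcal O(n^3a^4/N^2)=\mathcal O(c^4)$. In both cases, Lemma 6 gives $\mathcal W_n\gtrsim w$.

### D.3 The term $\rho_4$

If $d<4r$, then $L$ is fixed and $\rho_4\lesssim\rho_3$. We may therefore assume $d\ge4r$. Fix an integer $k>1/\zeta$. Constants in this section may depend on $k$.

**Geometry.** Divide the unit cube into cells of side $H\asymp n^{-(1+2/k)/d}$, with $H\le n^{-1/d}$. Put $b=MH^r$, so that $b\le LH^s\le1$. Choose a $d$th power of an integer
$$K\asymp(LH^s/b)^{2d/(2s+d)}.$$
In the central cube of side $H/3$ of each cell, place a grid of $K$ sites with spacing $h=H/(3K^{1/d})$. These sites form $S$. With $\ell=4nH^d\asymp n^{-2/k}$, we have $\lambda=\ell/K$. Moreover,
$$b\sqrt K\asymp Lh^s\asymp(LH^s)^{\frac d{2s+d}}(MH^r)^{\frac{2s}{2s+d}}\gtrsim n^{-1/(2k)}\rho_4.\tag{10}$$
Put $a=cb\sqrt K$, where $c\le1$ is chosen below.

We use three kinds of configuration in a cell.

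- The *flat* configuration has intensity $\lambda$ at every site and $g=0$.
- The *signal* has the same intensities, and independent uniform values $g(x)=\pm a$ with bump radius $h$.
- A *decoy* is supported on a non-empty set $X$ of at most $k$ sites. For $x\in X$, it satisfies
$$0\le\Lambda(x)\le\ell/k,\qquad|g(x)|\le c_0M\varrho_x^r.\tag{11}$$
Here the bump radius $\varrho_x$ is the sup-norm distance from $x$ to the nearest other site of $X$, or $H/3$ if there is none.

By (9), any assignment of flat configurations and decoys to the cells gives $p\in\Sigma(s,L)\cap\Sigma(r,M)$. For small $c$, any assignment of signals and decoys gives $p\in\Sigma(s,L)$.

The next lemma says that a polynomial which separates the signal from the flat configuration must be large on some decoy.

**Lemma 7.** *Let $F$ be a polynomial of degree at most $k$ in the variables $\Lambda(x)$ and $\Lambda(x)g(x)$ of one cell. Then*
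$$\big|\mathbb EF(\mathrm{signal})-F(\mathrm{flat})\big|\lesssim c^2(\log n)^k\sup_{\mathrm{decoys}}|F|.$$

*Proof.* By homogeneity, we may assume $|F|\le1$ on decoys. The monomials of $F$ are
$$\prod_{x\in X}\Lambda(x)^{\alpha_x}g(x)^{\beta_x},\qquad\alpha_x\ge1,\quad0\le\beta_x\le\alpha_x,\quad\sum_x\alpha_x\le k.$$
Fix a non-empty $X$ and set $\Lambda=0$ outside it. Then $F$ is bounded by one on the box (11). By equivalence of norms for polynomials of degree at most $2k$ in at most $2k$ variables, the coefficient of the displayed monomial is
$$\mathcal O\Big(\prod_{x\in X}\ell^{-\alpha_x}(M\varrho_x^r)^{-\beta_x}\Big).$$

A monomial contributes to the difference only if all $\beta_x$ are even and at least one is positive. Put $t_x=(H/\varrho_x)^{2r}$. Since $\varrho_x\ge h$ and $2r\le d$, we have $1\le t_x\lesssim K$. The contribution of the monomial is at most a constant times
$$\prod_{x\in X}K^{-\alpha_x}c^{\beta_x}(Kt_x)^{\beta_x/2}.$$
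A factor with $\beta_x=0$ is at most $t_x/K$. A factor with $\beta_x\ge2$ is at most $c^2(t_x/K)^{\beta_x/2}\lesssim c^2t_x/K$. Each $X$ supports boundedly many monomials, so the difference is bounded by a constant times
$$c^2\sum_{j=1}^kK^{-j}\sum_{|X|=j}\ \prod_{x\in X}t_x.\tag{12}$$

The inner sum for $j=1$ is $\mathcal O(K)$. For $j\ge2$, join each site of $X$ to its nearest neighbour, breaking ties by a fixed order on pairs. The resulting graph is a forest, and each edge is chosen at most twice. As $4r\le d$,
$$\prod_{x\in X}t_x\le\prod_{\text{edges }\{x,x'\}}\big(H/\|x-x'\|_\infty\big)^d.$$
For every site $x$ of the cell,
$$\frac1K\sum_{x'\ne x}\big(H/\|x-x'\|_\infty\big)^d\lesssim\sum_{i\le K^{1/d}}\frac1i\lesssim\log n.$$
There are boundedly many forests on $j$ labelled vertices. For each, sum over the positions of the vertices, removing one leaf at a time. This bounds (12) by $\mathcal O(c^2(\log n)^k)$. ∎

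**The priors.** Take $c=c'(\log n)^{-k/2}$, with $c'$ so small that the factor in Lemma 7 is at most $\eta/4$. The decoys form a finite union of compact boxes. By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on decoys, of norm at most $\eta/4$, such that
$$\mathbb EF(\mathrm{signal})-F(\mathrm{flat})=\int F\,d\sigma$$
for every $F$ in Lemma 7. Taking $F=1$ shows that $\sigma_+$ and $\sigma_-$ have a common mass $\gamma\le\eta/8$. Draw the cells independently from
$$\frac{\mathrm{flat}+\sigma_+}{1+\gamma}\ \text{ under }\Pi_0,\qquad\frac{\mathrm{signal}+\sigma_-}{1+\gamma}\ \text{ under }\Pi_1.$$
These two laws give the same expectation to every such $F$.

Let $S'$ consist of the sites in flat or signal cells. The expectation in condition 1 of Lemma 6 is at most $H^{-d}\cdot\gamma\cdot2\ell\le\eta n$. Conditions 2 and 3 hold by construction. For large $n$ we also have $a\le1/2$ and $\lambda a^2=c^2b^2\ell\le\eta$.

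**Total variation.** Put $\kappa(x,z)=\Lambda(x)(1+zg(x))/2$ for $z=\pm1$. In one cell, its total mass satisfies $|\kappa|\le\ell$. When the sample in the cell is listed in random order, the probability of the list $(x_1,z_1),\dots,(x_j,z_j)$ is
$$\frac{e^{-|\kappa|}}{j!}\prod_{i=1}^j\kappa(x_i,z_i).$$
Expand the exponential. Terms of total degree at most $k$ have equal expectations under the two priors. The terms of total degree $t$, summed in absolute value over all lists, amount to at most $(2\ell)^t/t!$.

The two laws for one cell are therefore within $\mathcal O(\ell^{k+1})$ in total variation. Over all cells, the distance is
$$\mathcal O(H^{-d}\ell^{k+1})=\mathcal O(n\ell^k)=\mathcal O(1/n),$$
so condition 4 holds. Lemma 6 and (10) now give
$$\mathcal W_n\gtrsim(\log n)^{-k/2}\,n^{-1/(2k)}\rho_4.$$
Since $1/k<\zeta$, it follows that $\mathcal W_n\ge n^{-\zeta}\rho_4$ for large $n$.

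Finally, an honest radius yields honest intervals of proportional length at any error level in $(\delta,1/2)$, as noted in Section 2. All four lower bounds therefore hold for radii too. This completes the proof of Theorem 2. ∎
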